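# Necessary and sufficient conditions for the asymmetric subdifferential sum rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa, Hantoute and López expressed the subdifferential of a sum $f+g$ of convex functions through the approximate subdifferential of $f$ and the exact subdifferential of $g$. We prove their rule under weaker hypotheses in every locally convex space. For fixed $g$, reference point and domain of $f$, we give a necessary and sufficient condition for the rule to hold for all proper lower semicontinuous convex $f$ with that domain, leaving aside the case where both sides are always empty. We then characterize the pairs of domains which guarantee the rule, or its symmetric version, at a given point for all proper lower semicontinuous convex functions. Here necessity is proved in countably tight spaces, which include the metrizable ones. The results are applied to a one-dimensional obstacle problem.

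*MSC:* 46N10; 49J52; 90C25

*Keywords:* Convex functions; Approximate subdifferential; Sum rules; Qualification conditions

## 1. Introduction

Let $f$ and $g$ be convex functions on a real separated locally convex space $X$. The rule
$$\partial(f+g)(x)=\partial f(x)+\partial g(x) \tag{1}$$
goes back to Moreau [9] and Rockafellar [10]. For proper functions, it holds when one of them is finite and continuous at a point of the domain of the other. For proper lower semicontinuous (lsc) functions on a Fréchet space, it also holds under the Attouch–Brézis condition ([1], [14, Theorem 2.8.7])
$$\mathbb R_+(\operatorname{dom}g-\operatorname{dom}f)\ \text{ is a closed linear subspace}. \tag{2}$$
At the other extreme, the formula of Hiriart-Urruty and Phelps [7],
$$\partial(f+g)(x)=\bigcap_{\varepsilon>0}\operatorname{cl}\big(\partial_\varepsilon f(x)+\partial_\varepsilon g(x)\big), \tag{3}$$
is valid for all proper lsc convex functions, but contains no exact subdifferential on its right-hand side.

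Correa, Hantoute and López [3, Theorem 12] found the asymmetric rule
$$\partial(f+g)(x)=\bigcap_{\varepsilon>0}\operatorname{cl}\big(\partial_\varepsilon f(x)+\partial g(x)\big). \tag{4}$$
They assume that $g(x)\in\mathbb R$, that the lsc envelopes satisfy (see [3, Remark 1])
$$\overline{f+g}=\bar f+g\quad\text{or}\quad\overline{f+g}=\bar f+\bar g, \tag{5}$$
and that $g$ is qualified in one of two ways:
$$\mathbb R_+(\operatorname{epi}g-(x,g(x)))\ \text{ is closed}; \tag{6}$$
$$\operatorname{dom}f\cap\operatorname{ri}(\operatorname{dom}g)\ne\emptyset\ \text{ and }\ g|_{\operatorname{aff}(\operatorname{dom}g)}\text{ is continuous on }\operatorname{ri}(\operatorname{dom}g). \tag{7}$$
Under conditions of this kind on both functions, they obtain the symmetric rule [3, Theorem 15]
$$\partial(f+g)(x)=\operatorname{cl}\big(\partial f(x)+\partial g(x)\big). \tag{8}$$

Conditions (6) and (7) exclude many common constraints. For instance, the positive cone of $L^2(0,1)$ has empty relative interior, and its cone of feasible directions is closed only at the origin. The purpose of this paper is to determine what is really needed for (4) and (8).

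Theorem 4 establishes (4) under one directional condition, which follows from each of (6) and (7). It also replaces (5) by its consequence
$$\overline{f+g}\le\bar f+g, \tag{9}$$
which holds for every $g$ as soon as $f$ is lsc. Theorem 6 is the converse. Fix $g$, the domain $C$ of $f$, and a point $x\in C$ where $g$ is finite. Unless $\partial(f+g)(x)$ is always empty, (4) holds for all proper lsc convex $f$ with domain $C$ if and only if
$$\inf_{w\in B}g'(x;u+w)\le\liminf_{y\to u}g'(x;y) \tag{10}$$
for every $u\in\mathbb R_+(C-x)$ and every closed convex set $B$ which contains the origin and absorbs each point of $C-x$. Both theorems hold in arbitrary locally convex spaces.

Our main result, Theorem 8, lets both functions vary. It characterizes the triples $(C,D,x)$ such that (4), or (8), holds at $x$ for all proper lsc convex functions with domains $C$ and $D$. Each characterization consists of an inclusion between cones and a semicontinuity property of certain linear forms, which need not be continuous. Sufficiency holds in every locally convex space. Necessity holds when $X$ is countably tight, and may fail otherwise. No completeness is used.

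These conditions are not of interiority type. Suppose that $X$ is normed, that $C=Z$ is a reflexive Banach space continuously embedded in $X$, and that $D\subset Z$. Then the condition for (4) becomes the reverse inequality
$$\|y-x\|_Z\le c\,\|y-x\|_X\quad\text{for all }y\in D\text{, with some }c\ge0 \tag{11}$$
(Corollary 9). It can hold while (1), (2), (7) and (8) all fail. Interiority reappears when the rule is required at every point. In a Fréchet space, for intersecting domains, the condition is then
$$\overline{\operatorname{span}}(D-D)\subset\mathbb R_+(D-C) \tag{12}$$
(Corollary 10).

Dual conditions for the exact rule (1) are studied in [2]. Rules involving approximate subdifferentials only are characterized in [4], and [5] treats finite sums in which some of the functions satisfy a relative interior condition. In $\mathbb R^n$, Scott [12] removes the qualification from (1) by restricting both functions to a suitable flat; the direction of that flat is the subspace $Y$ used below. To our knowledge, no converse to the theorems of [3] has been published. The idea of testing a domain against all convex functions defined on it appears, for a continuity question, in Ernst [6].

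Section 2 contains the notation and three lemmas. The sum rules and their converses are proved in Section 3. Section 4 gives the corresponding constraint qualification for convex minimization and computes it for an obstacle problem.

## 2. Notation and preliminary results

The dual $X^*$ carries the $w^*$-topology. The origin is denoted by $\theta$, and a *$\theta$-neighborhood* is a closed convex symmetric neighborhood of $\theta$. We agree that $\infty-\infty=\infty$ and $A+\emptyset=\emptyset$. The indicator and support functions of $A$ are $I_A$ and $\sigma_A$, and $L_A:=\overline{\operatorname{span}}(A-A)$. As in [3], $\operatorname{ri}A$ is the interior of $A$ in $\operatorname{aff}A$ if the latter is closed, and is empty otherwise.

For $h:X\to\mathbb R\cup\{\pm\infty\}$, we write $\bar h$ for the lsc envelope and $[h\le r]$ for a sublevel set. In lower and upper limits as $y\to u$, the value $y=u$ is allowed. The proper lsc convex functions form the family $\Gamma_0(X)$. If $h(x)\in\mathbb R$ and $\varepsilon\ge0$, then
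$$\partial_\varepsilon h(x):=\{x^*\in X^*\mid \langle x^*,y-x\rangle\le h(y)-h(x)+\varepsilon\ \text{ for all }y\in X\};$$
otherwise $\partial_\varepsilon h(x):=\emptyset$. We put $\partial h:=\partial_0h$ and $N_A:=\partial I_A$.

The closed set $\partial_\varepsilon(f+g)(x)$ contains $\partial_\varepsilon f(x)+\partial g(x)$. Hence the inclusion "$\supset$" always holds in (4) and (8), and (8) implies (4) for both orderings of the two functions.

Let $h$ be convex and finite at $x$. We set
$$h'(x;u):=\inf_{t>0}\frac{h(x+tu)-h(x)}{t},\qquad \mathrm dh(x;u):=\liminf_{y\to u}h'(x;y).$$
The function $h'(x;\cdot)$ is convex and positively homogeneous, vanishes at $\theta$, and has domain $\mathbb R_+(\operatorname{dom}h-x)$. We use two standard facts [14, Section 2.4]:
$$\partial h(x)\neq\emptyset\iff \mathrm dh(x;\theta)>-\infty,\quad\text{and in that case }\ \mathrm dh(x;\cdot)=\sigma_{\partial h(x)}; \tag{13}$$
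$$h\in\Gamma_0(X)\implies\partial_\varepsilon h(x)\ne\emptyset\text{ for }\varepsilon>0,\ \text{ and }\ \inf_{\varepsilon>0}\sigma_{\partial_\varepsilon h(x)}=h'(x;\cdot). \tag{14}$$

We call $C\subset X$ a *domain* if the family
$$\Gamma_C:=\{f\in\Gamma_0(X)\mid\operatorname{dom}f=C\}$$
is nonempty. Every nonempty closed convex set is a domain. Given a domain $C$ and $x\in C$, we put
$$K_C:=\mathbb R_+(C-x),\qquad \mathcal B_C:=\{B\subset X\mid B\text{ closed and convex},\ \theta\in B,\ K_C\subset\mathbb R_+B\},$$
and write $K_C(x)$ when the point must be displayed. If $x\in C\cap D$, then $K_D-K_C=\mathbb R_+(D-C)$.

The family $\mathcal B_C$ is stable under positive multiples and under intersection with $\theta$-neighborhoods. It contains $[f\le r]-x$ whenever $f\in\Gamma_C$ and $r>f(x)$, so it has members contained in $C-x$. For $B\in\mathcal B_C$, the gauge $\gamma_B(z):=\inf\{t>0\mid z\in tB\}$ is lsc and sublinear, with domain $\mathbb R_+B$.

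Choosing any $f\in\Gamma_C$, we define $j_C:=\max\{0,f-f(x)-1\}$. Then
$$j_C\in\Gamma_C,\qquad j_C\ge0=j_C(x),\qquad j_C'(x;\cdot)=I_{K_C}.$$

A *reflexive domain* is a reflexive Banach space $Z$ continuously embedded in $X$. Its closed balls are weakly compact, hence closed in $X$. So $\|\cdot\|_Z$, extended by $+\infty$, belongs to $\Gamma_Z$, and the closed balls of $Z$ centered at $\theta$ belong to $\mathcal B_Z$. By Baire's theorem, every member of $\mathcal B_Z$ contains such a ball.

The first lemma turns the right-hand sides of (4) and (8) into inequalities.

**Lemma 1.** *Let $f\in\Gamma_0(X)$, let $g$ be convex, and let both be finite at $x$. For $x^*\in X^*$:*

*(i) $x^*\in\bigcap_{\varepsilon>0}\operatorname{cl}(\partial_\varepsilon f(x)+\partial g(x))$ if and only if $x^*-f'(x;\cdot)\le \mathrm dg(x;\cdot)$;*

*(ii) $x^*\in\operatorname{cl}(\partial f(x)+\partial g(x))$ if and only if $x^*-\mathrm df(x;\cdot)\le \mathrm dg(x;\cdot)$.*

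**Proof.** If an exact subdifferential occurring in (i) or (ii) is empty, the membership fails, and by (13) the inequality fails at $\theta$. For nonempty convex sets $A_1,A_2\subset X^*$, separation shows that $x^*\in\operatorname{cl}(A_1+A_2)$ if and only if $x^*-\sigma_{A_1}\le\sigma_{A_2}$. The remaining cases therefore follow from (13) and (14). $\square$

All our converses rest on the next lemma. It produces an lsc function with a given domain and a given minorant, whose directional derivative is controlled in countably many directions. The minorant need not be lsc.

**Lemma 2.** *Let $C$ be a domain, $x\in C$, $B\in\mathcal B_C$, $(y_n)\subset K_C$ and $(\alpha_n)\subset\mathbb R$. Let $\kappa:X\to\mathbb R\cup\{\pm\infty\}$ satisfy $\kappa(\theta)=0$ and*
$$\kappa(z)\le\gamma_B\Big(z-\sum_{n=1}^Nt_ny_n\Big)+\sum_{n=1}^Nt_n\alpha_n\quad\text{for all }z\in X,\ N\ge1,\ t_1,\dots,t_N\ge0. \tag{15}$$
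*Then there is $h\in\Gamma_C$ such that*
$$h(x)=0,\qquad h(x+\cdot)\ge\kappa,\qquad h'(x;y_n)\le\alpha_n\ \text{ for all }n.$$

**Proof.** Let $\psi_N(z)$ be the infimum of the right-hand side of (15) over $t\in[0,1]^N$. That expression is jointly convex and lsc in $(z,t)$, and the cube is compact. Hence $\psi_N$ is convex, lsc and bounded below. Moreover,
$$\kappa\le\psi_N\le\gamma_B,\qquad\psi_N(\theta)=0,\qquad\psi_N(y_n)\le\alpha_n\ \text{ for }N\ge n.$$
Put $\psi:=\sup_N(\psi_N-1/N)$. Then $\psi\in\Gamma_0(X)$, $\kappa\le\psi\le\gamma_B$ and $\psi(\theta)=0$. For $s\in\,]0,1]$, convexity gives
$$\frac{\psi(sy_n)}{s}\le\sup_N\Big(\psi_N(y_n)-\frac1{sN}\Big)\le\max\Big\{\alpha_n,\ \gamma_B(y_n)-\frac1{sn}\Big\}.$$
Since $\gamma_B(y_n)<\infty$, the last term equals $\alpha_n$ for small $s$. As $\psi$ is finite on $K_C$, the function $h:=j_C+\psi(\cdot-x)$ has the required properties. $\square$

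The last lemma is the usual iteration behind the Robinson–Ursescu theorem (see [14, Section 1.3]). It is needed only in Corollary 10.

**Lemma 3.** *Let $B,B'$ be closed convex subsets of a Fréchet space, both containing $\theta$. If $\operatorname{cl}(B'-(B\cap U))$ is a neighborhood of $\theta$ for every $\theta$-neighborhood $U$, then so is $B'-B$.*

**Proof.** Let $(U_n)$ be a decreasing base of $\theta$-neighborhoods, and choose $\theta$-neighborhoods $V_n\subset U_n\cap\operatorname{cl}(B'-(B\cap U_n))$. Given $y\in\frac12V_1$, select inductively $b_n'\in B'$ and $b_n\in B\cap U_n$ with
$$y-\sum_{k=1}^n2^{-k}(b_k'-b_k)\in2^{-n-1}V_{n+1}.$$
The series $\sum_k2^{-k}b_k$ is Cauchy, so it converges to some $b\in B$. Then $\sum_k2^{-k}b'_k$ converges to $y+b$, which therefore lies in $B'$. $\square$

## 3. The sum rules

We begin with a sufficient condition for a given pair of functions.

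**Theorem 4.** *Let $f,g:X\to\mathbb R\cup\{\pm\infty\}$ be convex functions which are finite at $x$ and satisfy (9). Assume that*
$$\inf\{g'(x;u+w)\mid w\in U,\ \bar f(x+w)\le f(x)+\varepsilon\}\le \mathrm dg(x;u) \tag{16}$$
*for all $u\in\operatorname{dom}\bar f-x$, all $\varepsilon>0$ and all $\theta$-neighborhoods $U$. Then (4) holds.*

**Proof.** Let $x^*\in\partial(f+g)(x)$. The continuous affine function $f(x)+g(x)+\langle x^*,\cdot-x\rangle$ minorizes $\overline{f+g}$, hence $\bar f+g$. Evaluation at $x$ gives $\bar f(x)=f(x)$. Consequently $\bar f\in\Gamma_0(X)$, $\partial_\varepsilon\bar f(x)=\partial_\varepsilon f(x)$ and $x^*\in\partial(\bar f+g)(x)$. We may thus assume that $f=\bar f$.

Put $F(z):=f(x+z)-f(x)-\langle x^*,z\rangle$. For $z\in\operatorname{dom}F$ and $t\in\,]0,1]$,
$$g(x+tz)-g(x)\ge-F(tz)\ge-tF(z),$$
so that $g'(x;z)\ge-F(z)$.

Let $u\in\operatorname{dom}F$, $\varepsilon>0$ and $U:=[\,|x^*|\le\varepsilon]$. Every $w$ admitted in (16) satisfies $F(w)\le2\varepsilon$, and therefore
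$$g'(x;u+w)=2g'\Big(x;\frac{u+w}2\Big)\ge-F(u)-F(w)\ge-F(u)-2\varepsilon.$$
Using (16) and letting $\varepsilon\downarrow0$, we get $\mathrm dg(x;u)\ge-F(u)$. This inequality is trivial for $u\notin\operatorname{dom}F$. Replacing $u$ by $tu$, dividing by $t$ and taking the supremum over $t>0$, we obtain $\mathrm dg(x;\cdot)\ge x^*-f'(x;\cdot)$. Lemma 1(i) completes the proof. $\square$

**Corollary 5.** *Let $f,g$ be convex functions which are finite at $x$ and satisfy (9). Then (4) holds if*

*either (i) $g'(x;\cdot)$ is lsc at each point of $\operatorname{dom}\bar f-x$,*

*or (ii) there is $r\in\mathbb R$ such that, for every $\theta$-neighborhood $U$, the set $[g\le r]-([f\le r]\cap(x+U))$ contains a neighborhood of $\theta$ in $L_{\operatorname{dom}g}$.*

*Moreover, (5) implies (9), (6) implies (i), and (7) implies (ii).*

**Proof.** Under (i), take $w=\theta$ in (16).

Assume (ii), with $r\ge\max\{f(x),g(x)\}$ without loss of generality. Fix $U$, a real $\alpha>\mathrm dg(x;u)$ and $t\in\,]0,1]$. The point $u$ lies in the closure of $\{y\mid g'(x;y)<\alpha\}\subset L_{\operatorname{dom}g}$. Hence
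$$u-y=t(d-c)\quad\text{with}\quad g'(x;y)<\alpha,\quad g(d)\le r,\quad f(c)\le r,\quad c\in x+U.$$
The vector $w:=t(c-x)\in U$ satisfies $u+w=y+t(d-x)$, so
$$f(x+w)\le f(x)+t(r-f(x)),\qquad g'(x;u+w)\le\alpha+t(r-g(x)).$$
Letting $t\downarrow0$ and then $\alpha\downarrow \mathrm dg(x;u)$ gives (16).

Condition (5) implies (9) because $\bar g\le g$. The epigraph of $g'(x;\cdot)$ lies between the cone in (6) and its closure, so (6) implies (i). Under (7), there are $x_0$, $r\ge\max\{f(x),g(x),f(x_0)\}$ and a neighborhood $V$ of $\theta$ in $L_{\operatorname{dom}g}$ such that $g\le r$ on $x_0+V$. Given $U$, choose $t\in\,]0,1]$ with $c:=x+t(x_0-x)\in x+U$. Then $f(c)\le r$ and $c+tV\subset[g\le r]$, which proves (ii). $\square$

Both sides of (4) are empty when $f(x)\notin\mathbb R$. So Corollary 5 contains [3, Theorem 12].

We now prove the converse of Theorem 4. Its nonemptiness assumption only excludes the case where both sides of (4) are empty for all $f\in\Gamma_C$.

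**Theorem 6.** *Let $C$ be a domain, $x\in C$, and let $g$ be convex and finite at $x$. Assume that $\partial(f+g)(x)\ne\emptyset$ for at least one $f\in\Gamma_C$. Then (4) holds for every $f\in\Gamma_C$ if and only if*
$$\inf_{w\in B}g'(x;u+w)\le \mathrm dg(x;u)\quad\text{for all }u\in K_C\text{ and }B\in\mathcal B_C. \tag{17}$$

**Proof.** For $f\in\Gamma_C$, the vectors $w$ admitted in (16) form a member of $\mathcal B_C$. So (17) is sufficient by Theorem 4.

Suppose that (4) holds for all $f\in\Gamma_C$, but that (17) fails for some $u$ and $B$. By (4) and the nonemptiness assumption, there is $y^*\in\partial g(x)$. Replace $g$ by $g-y^*$, which translates both sides of (4), and replace $B$ by $B\cap[\,|y^*|\le\delta]$ with $\delta>0$ small. We may then assume that $g'(x;\cdot)\ge0$ and that, for some real $\alpha$,
$$0\le \mathrm dg(x;u)<\alpha\le g'(x;u+w)\quad\text{for all }w\in B.$$
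We claim that
$$-g'(x;z)\le\alpha\gamma_B(z-tu)-\alpha t\quad\text{for all }z\in X,\ t\ge0.$$
If $\gamma_B(z-tu)\ge t$, the right-hand side is nonnegative. Otherwise $t>0$ and $z/t\in u+B$, whence $g'(x;z)\ge\alpha t$. This proves the claim.

Apply Lemma 2 to $\alpha^{-1}B$, with $y_n:=u$, $\alpha_n:=-\alpha$ and $\kappa:=-g'(x;\cdot)$. We obtain $f\in\Gamma_C$ such that $f(x)=0$, $f'(x;u)\le-\alpha$ and
$$f(x+z)\ge-g'(x;z)\ge g(x)-g(x+z)\quad\text{for all }z\in X.$$
Thus $\theta\in\partial(f+g)(x)$, while $-f'(x;u)>\mathrm dg(x;u)$. By Lemma 1(i), this contradicts (4). $\square$

We turn to conditions involving only the domains. Let $C$ and $D$ be domains and $x\in C\cap D$. The set
$$Y:=\mathbb R_+(D-C)\cap\mathbb R_+(C-D)$$
is a linear subspace, not necessarily closed, which contains $(C\cap D)-x$. Let $\Phi$ be the set of all linear forms $\varphi:Y\to\mathbb R$, continuous or not, for which there are $f\in\Gamma_C$ and $g\in\Gamma_D$ with
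$$-f(x+y)\le\varphi(y)\le g(x+y)\quad\text{for all }y\in Y. \tag{18}$$
A change of $x\in C\cap D$ is compensated by adding constants to $f$ and $g$. So neither $Y$ nor $\Phi$ depends on $x$. The next lemma describes $\Phi$ geometrically.

**Lemma 7.** *Let $\varphi:Y\to\mathbb R$ be linear.*

*(i) $\varphi\in\Phi$ if and only if there are $B\in\mathcal B_C$ and $B'\in\mathcal B_D$ such that $\varphi$ is bounded below on $B\cap Y$ and above on $B'\cap Y$. These sets can then be chosen so that*
$$-\gamma_B\le\varphi\le\gamma_{B'}\quad\text{on }Y. \tag{19}$$

*(ii) If $X$ is a Fréchet space and $C,D$ are closed, then $\varphi\in\Phi$ if and only if, for some $\theta$-neighborhood $U$, it is bounded below on $(C-x)\cap U\cap Y$ and above on $(D-x)\cap U\cap Y$.*

**Proof.** (i) Given (18), take $B:=[f\le f(x)+1]-x$ and $B':=[g\le g(x)+1]-x$. Conversely, rescale $B$ and $B'$ so that $\varphi\ge-1$ on $B\cap Y$ and $\varphi\le1$ on $B'\cap Y$. This gives (19), and (18) holds with $f:=j_C+\gamma_B(\cdot-x)$ and $g:=j_D+\gamma_{B'}(\cdot-x)$.

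(ii) The condition is sufficient by (i). Assume (19) and put $E:=(D-x)\cap Y$. The complete set $\overline E\subset D-x$ is covered by the closed sets $nB'$. By Baire's theorem, there are $n$, $v\in E$ and a $\theta$-neighborhood $U$ with $E\cap(v+2U)\subset nB'$. Choose $\eta\in\,]0,1]$ with $\eta v\in U$. For $y\in E\cap U$, the point $(1-\eta)v+\eta y$ lies in $E\cap(v+2U)$, so
$$\eta\varphi(y)\le n-(1-\eta)\varphi(v).$$
The same argument applies to $-\varphi$ and $C$, and we intersect the two neighborhoods. $\square$

Recall that $X$ is *countably tight* if each point in the closure of a set lies in the closure of a countable subset of it. Metrizable spaces have this property. So do spaces with a countable network, such as the $w^*$-dual of a separable Banach space.

We can now state the main result.

**Theorem 8.** *Let $C,D\subset X$ be domains and $x\in C\cap D$. Consider the following conditions.*

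*(A) $K_D\cup(K_C\cap\overline{K_D})\subset Y$, and*
$$\varphi(u)\le\liminf_{y\to u,\ y\in K_D}\varphi(y)\quad\text{for all }\varphi\in\Phi,\ u\in K_C\cap\overline{K_D}. \tag{20}$$

*(S) $K_C\cup K_D\subset Y$, and*
$$\limsup_{z\to u,\ z\in K_C}\varphi(z)\le\liminf_{y\to u,\ y\in K_D}\varphi(y)\quad\text{for all }\varphi\in\Phi,\ u\in\overline{K_C}\cap\overline{K_D}. \tag{21}$$

*Under (A), formula (4) holds at $x$ for all $(f,g)\in\Gamma_C\times\Gamma_D$. Under (S), formula (8) holds at $x$ for all such pairs. If $X$ is countably tight, both converses are true.*

**Proof.** *Step 1: sufficiency.* Assume (A) or (S), so that $K_D\subset Y$. Let $(f,g)\in\Gamma_C\times\Gamma_D$ and $x^*\in\partial(f+g)(x)$. Put
$$F(z):=f(x+z)-f(x)-\langle x^*,z\rangle,\qquad G(z):=g(x+z)-g(x),$$
$$m(v):=\inf_{z\in Y}\{F(z)+G(z+v)\},\quad v\in Y.$$
The function $m$ is convex, and $m(\theta)=0$ because $F+G\ge0$. Each $v\in Y$ can be written as $d-c$ with $d\in K_D\subset Y$ and $c\in K_C$. Then $c\in Y$, and $m(tv)\le F(tc)+G(td)<\infty$ for small $t>0$.

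It follows that $m'(\theta;\cdot)$ is a real-valued sublinear function on $Y$. The algebraic Hahn–Banach theorem provides a linear $\varphi\le m$ on $Y$, that is,
$$\varphi(y-z)\le F(z)+G(y)\quad\text{for all }y,z\in Y.$$
Taking $y=\theta$ or $z=\theta$, we get $-F\le\varphi\le G$ on $Y$. Hence $\varphi\in\Phi$ and, by homogeneity,
$$x^*-f'(x;\cdot)\le\varphi\le g'(x;\cdot)\quad\text{on }Y. \tag{22}$$

Under (A), relations (20) and (22) give, for $u\in K_C\cap\overline{K_D}$,
$$\langle x^*,u\rangle-f'(x;u)\le\varphi(u)\le\liminf_{y\to u,\ y\in K_D}\varphi(y)\le \mathrm dg(x;u).$$
For any other $u$, either $f'(x;u)$ or $\mathrm dg(x;u)$ equals $+\infty$. So Lemma 1(i) yields (4).

Under (S), we obtain in the same way, for $u\in\overline{K_C}\cap\overline{K_D}$,
$$\langle x^*,u\rangle-\mathrm df(x;u)\le\limsup_{z\to u,\ z\in K_C}\varphi(z)\le\liminf_{y\to u,\ y\in K_D}\varphi(y)\le \mathrm dg(x;u).$$
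For any other $u$, either $\mathrm df(x;u)$ or $\mathrm dg(x;u)$ equals $+\infty$. So Lemma 1(ii) yields (8).

*Step 2: necessity of the inclusions.* Assume that (4) holds at $x$ for all pairs, and suppose that $y\in K_D\setminus Y$. Then $y\notin K_C-K_D$, so
$$z-ty\notin K_D\quad\text{for all }z\in K_C,\ t>0.$$
Choose $B'\in\mathcal B_D$ with $B'\subset D-x$; then $\gamma_{B'}=+\infty$ outside $K_D$. Hence (15) holds for $B'$ with $y_n:=y$, $\alpha_n:=-n$ and $\kappa:=-I_{K_C}$. Lemma 2 gives $g\in\Gamma_D$ with
$$g(x)=0,\qquad g\ge0\text{ on }C,\qquad g'(x;y)=-\infty.$$
Then $\theta\in\partial(j_C+g)(x)$ and $\partial g(x)=\emptyset$, contrary to (4). Thus $K_D\subset Y$.

Suppose next that $u\in(K_C\cap\overline{K_D})\setminus Y$. The same construction, with $C$ and $D$ interchanged, gives $f\in\Gamma_C$ with $f(x)=0$, $f\ge0$ on $D$ and $f'(x;u)=-\infty$. Then $\theta\in\partial(f+j_D)(x)$, while $\mathrm dj_D(x;u)=0$. By Lemma 1(i), this contradicts (4). The inclusion in (A) is proved.

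If (8) holds for all pairs, then (4) holds for both orderings, and so $K_C\cup K_D\subset Y$.

*Step 3: realization of a linear form.* Let $\varphi\in\Phi$, $(y_n)\subset K_D\cap Y$ and $(z_n)\subset K_C\cap Y$. We claim that some $(f,g)\in\Gamma_C\times\Gamma_D$ satisfies
$$\theta\in\partial(f+g)(x),\qquad g'(x;y_n)\le\varphi(y_n),\qquad f'(x;z_n)\le-\varphi(z_n)\quad\text{for all }n. \tag{23}$$
Take $B,B'$ as in (19). Let $\kappa$ equal $\varphi$ on $Y$ and $-\infty$ elsewhere. By linearity, (15) holds for $B'$ with $\alpha_n:=\varphi(y_n)$. Lemma 2 gives $g\in\Gamma_D$ with $g(x)=0$, $g(x+\cdot)\ge\varphi$ on $Y$ and $g'(x;y_n)\le\varphi(y_n)$.

Likewise, there is $f\in\Gamma_C$ with $f(x)=0$, $f(x+\cdot)\ge-\varphi$ on $Y$ and $f'(x;z_n)\le-\varphi(z_n)$. Since $C\cap D\subset x+Y$, we have $f+g\ge0$ on $X$. This proves (23).

*Step 4: necessity of the inequalities.* Let $X$ be countably tight. Suppose that (4) holds for all pairs and that (20) fails for some $\varphi$ and $u$. For some real $\alpha<\varphi(u)$, the point $u$ lies in the closure of $\{y\in K_D\mid\varphi(y)\le\alpha\}$, hence in the closure of a countable subset $\{y_n\}$ of this set. Step 3, with $z_n:=u$, gives a pair such that $\theta\in\partial(f+g)(x)$ and
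$$\mathrm dg(x;u)\le\alpha<\varphi(u)\le-f'(x;u).$$
By Lemma 1(i), this contradicts (4).

Finally, suppose that (8) holds for all pairs and that (21) fails. There are then real numbers $\alpha<\beta$ and countable sets $\{y_n\}\subset K_D$ and $\{z_n\}\subset K_C$, each having $u$ in its closure, with $\varphi(y_n)\le\alpha$ and $\varphi(z_n)\ge\beta$. The pair given by Step 3 satisfies
$$\mathrm dg(x;u)\le\alpha<\beta\le-\mathrm df(x;u).$$
By Lemma 1(ii), this contradicts (8). $\square$

The tightness assumption cannot simply be omitted.

**Example 1.** Let $T$ be uncountable, and give $X:=\ell_1(T)$ the weak topology induced by the bounded functions on $T$ with countable support. Take $C:=\{\theta\}$, $D:=X$ and $x:=\theta$. The form $\varphi(y):=\sum_ty_t$ is majorized by the lsc function $\|\cdot\|_1$, so it belongs to $\Phi$. It is discontinuous, so (20) and (21) fail at $u=\theta$.

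On the other hand, every $g\in\Gamma_D$ is norm continuous. Any sequence $x_n^*\in\partial_{1/n}g(\theta)$ is therefore bounded in $\ell_\infty(T)$. Its $\sigma(\ell_\infty,\ell_1)$-cluster points have countable support and belong to $\partial g(\theta)$. Thus $\partial g(\theta)\neq\emptyset$, and both sides of (4) and (8) equal $X^*$.

For reflexive domains, condition (A) reduces to a norm estimate.

**Corollary 9.** *Let $X$ be normed, $Z$ a reflexive domain, $D\subset Z$ a domain, and $x\in D$. Then (4) holds at $x$ for all $(f,g)\in\Gamma_Z\times\Gamma_D$ if and only if (11) holds.*

**Proof.** Here $Y=K_Z=Z$. Every member of $\mathcal B_Z$ contains a ball of $Z$ centered at $\theta$, and the closed balls of this kind belong to $\mathcal B_Z\cap\mathcal B_D$. So Lemma 7(i) gives $\Phi=Z^*$. Thus (A) says that every sequence in $K_D$ which converges in $X$ to a point $u\in Z$ converges to $u$ weakly in $Z$.

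Under (11), such a sequence is bounded in $Z$, and $u$ is its only possible weak cluster point. Reflexivity then gives (A). If (11) fails, there are $y_n\in K_D$ with $\|y_n\|_X\to0$ and $\|y_n\|_Z\to\infty$. This sequence does not converge weakly in $Z$, so (A) fails. Theorem 8 gives the conclusion. $\square$

**Example 2.** Let $X:=L^2(-2,2)$. Let $Z$ be the Hilbert space of those $v\in X$ whose restriction to $]-1,1[$ lies in $H^1(-1,1)$, and let $D$ be the closed cone of nonnegative convex functions in $X$.

If $v\in D$ has slope $a>0$ at a point of $[-1,1]$, then $v(s)\ge a(s-1)$ on $[1,2[$, so $a\le\sqrt3\|v\|_X$. Negative slopes are treated symmetrically. Hence $D\subset Z$ and (11) holds at $x=\theta$. By Corollary 9, formula (4) holds at $\theta$ for every $(f,g)\in\Gamma_Z\times\Gamma_D$.

The subspace $D-D$ contains $C^2[-2,2]$ and is contained in $Z$, so it is dense and not closed. Therefore (2), (7) and (12) fail. Condition (6) fails, for instance, for $g:=\|\cdot\|_X^2+I_D$.

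Neither (1) nor (8) is valid here. Keep this $g$, and put $f(v):=\|v\|_Z^2+v(0)$ on $Z$ and $f:=+\infty$ elsewhere. The sublevel sets of $f$ are weakly compact, so $f\in\Gamma_Z$. Since $f+g\ge0$, we have $\theta\in\partial(f+g)(\theta)$. However, $\partial f(\theta)=\emptyset$, because $v\mapsto v(0)$ is not continuous for the norm of $X$.

In a Fréchet space, the behavior seen in Example 2 cannot occur at all points of $C\cap D$ at once.

**Corollary 10.** *Let $C,D$ be intersecting domains in a Fréchet space $X$.*

*(i) Formula (4) holds for all $(f,g)\in\Gamma_C\times\Gamma_D$ and all $x\in C\cap D$ if and only if $L_D\subset\mathbb R_+(D-C)$.*

*(ii) Formula (8) holds for all such $f,g,x$ if and only if $\mathbb R_+(D-C)=L_C+L_D$.*

**Proof.** (i) Write $L:=L_D$, and assume that $L\subset\mathbb R_+(D-C)$; then $L\subset Y$. Let $x\in C\cap D$ and $\varphi\in\Phi$, and take $B,B'$ as in (19).

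Every vector of $L$ has the form $d-c$ with $d\in K_D\subset L$ and $c\in K_C\cap L$. So, for each $\theta$-neighborhood $U$, the convex set $(B'\cap L)-(B\cap L\cap U)$ is absorbing in $L$. By Baire's theorem its closure is a neighborhood of $\theta$ in $L$. By Lemma 3, so is $(B'\cap L)-(B\cap L)$, and $\varphi\le2$ on this set. Hence $\varphi$ is continuous on $L\supset\overline{K_D}$, and (A) holds.

Conversely, by Theorem 8 we may assume that (A) holds at every point of $C\cap D$. After a translation, $\theta\in C\cap D$, and we use $\theta$ as the reference point unless another is displayed. Fix $B\in\mathcal B_C$ and $B'\in\mathcal B_D$ with $B\subset C$ and $B'\subset D$, and fix a decreasing base $(U_n)$ of $\theta$-neighborhoods.

The subspace $M:=K_D-K_D$ is dense in $L$ and contained in $Y$. Each $d\in K_D$ can therefore be written as $c-d'$ with $c\in K_C$ and $d'\in K_D$, and then $c=d+d'\in K_C\cap K_D$. It follows that
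$$M=K_D-(K_C\cap K_D).$$
Given any sequence $(v_n)\subset M$, we can thus write
$$v_n=\lambda_n(d_n-e_n),\qquad\lambda_n>0,\quad d_n\in B',\quad e_n\in B\cap B'\cap U_n.$$
The series $x:=\sum_n2^{-n}e_n$ converges, and its sum lies in $B\cap B'\subset C\cap D$. Replacing $e_n$ by $d_n$ in this series shows that $x+2^{-n}(d_n-e_n)\in B'\subset D$. Hence $v_n\in K_D(x)$ for all $n$.

Apply this to $y_1,-y_1,y_2,-y_2,\dots$, where $(y_n)$ is a null sequence in $M$. Inequality (20) at the resulting point $x$, with $u=\theta$, gives
$$\varphi(y_n)\to0\quad\text{for every }\varphi\in\Phi\text{ and every null sequence }(y_n)\subset M. \tag{24}$$

Fix a $\theta$-neighborhood $U$. The convex set $W:=B'-(B\cap U\cap Y)$ is contained in $Y$ and is absorbing there. Let $P$ be the set of linear forms on $Y$ which are at most $1$ on $W$. It is convex and compact for pointwise convergence, and $P\subset\Phi$ by Lemma 7(i).

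Suppose that $W$ contains no neighborhood of $\theta$ in $M$, and choose $y_n\in(M\cap U_n)\setminus nW$. By the Hahn–Banach theorem, $\sup_{\varphi\in P}\varphi(y_n)\ge n$. However, by (24) the evaluations at the $y_n$ are pointwise bounded on $P$. Continuous linear forms which are pointwise bounded on a compact convex set are uniformly bounded on it [11, Theorem 2.9], so we have a contradiction.

Thus $W\cap M$ is a neighborhood of $\theta$ in $M$. It is contained in $B'-(B\cap L\cap U)$, whose closure is therefore a neighborhood of $\theta$ in $L$. By Lemma 3, $B'-(B\cap L)\subset D-C$ is a neighborhood of $\theta$ in $L$. This proves (i).

(ii) The convex cone $\mathbb R_+(D-C)$ is always contained in $L_C+L_D$. So equality means that the condition in (i) holds for both orderings of $C$ and $D$, and necessity follows from (i). If equality holds, the first part of the proof shows that each $\varphi\in\Phi$ is continuous on $L_C$ and on $L_D$. Both sides of (21) then equal $\varphi(u)$, and (S) holds. $\square$

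**Remark 1.** The sufficiency in (i) can also be obtained by combining (3) with the Attouch–Brézis theorem in the closed affine hull of $D$. It requires completeness: on an incomplete space, a finite lsc convex function may have no subgradient [13], and then (4) fails with $C=\{\theta\}$ and $D=X$.

**Remark 2.** If $\operatorname{ri}D\ne\emptyset$, then (12) is equivalent to $C\cap\operatorname{ri}D\neq\emptyset$. One implication is clear. For the other, take $d_0\in\operatorname{ri}D$ and $x\in C\cap D$, and write $x-d_0=\lambda(d-c)$ with $\lambda\ge0$, $d\in D$ and $c\in C$. Then
$$\frac{x+\lambda c}{1+\lambda}=\frac{d_0+\lambda d}{1+\lambda}\in C\cap\operatorname{ri}D.$$
So, for such $D$, condition (7) is optimal in the sense of Corollary 10.

## 4. Application to optimization

Consider the problem
$$(P)\qquad\text{Min } f(x)\quad\text{s.t.}\quad x\in F,$$
where $f\in\Gamma_0(X)$ and $F\subset X$ is closed and convex. The asymptotic optimality conditions of [3, Theorem 25] are derived from
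$$\theta\in\operatorname{cl}\big(\partial_\varepsilon f(\bar x)+N_F(\bar x)\big)\quad\text{for all }\varepsilon>0, \tag{25}$$
which is obtained there under the assumption $\operatorname{dom}f\cap\operatorname{ri}F\ne\emptyset$. We can now give the exact constraint qualification for (25).

**Theorem 11.** *Let $C$ be a domain and $\bar x\in C\cap F$. With $\bar x$ as the reference point, the following are equivalent:*

*(i) for every $f\in\Gamma_C$, the point $\bar x$ solves $(P)$ if and only if (25) holds;*

*(ii) $K_C\cap\overline{K_F}\subset K_F-B$ for every $B\in\mathcal B_C$.*

*If $C=Z$ is a reflexive domain, (ii) means that $K_F\cap Z$ is dense in $\overline{K_F}\cap Z$ for the norm of $Z$.*

**Proof.** The family $\Gamma_C$ is stable under addition of continuous linear forms. So (i) is equivalent to (4) at $\bar x$ for $g:=I_F$ and all $f\in\Gamma_C$. We have $\theta\in\partial(j_C+g)(\bar x)$, so Theorem 6 applies. Since $g'(\bar x;\cdot)=I_{K_F}$ and $\mathrm dg(\bar x;\cdot)=I_{\overline{K_F}}$, condition (17) is exactly (ii). The last assertion follows from the description of $\mathcal B_Z$ in Section 2. $\square$

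We apply this to an obstacle problem. Let $X:=L^2(0,1)$ and $F:=\{v\in X\mid v\ge0\text{ a.e.}\}$. Let $Z:=H^1(0,1)$, whose elements are regarded as continuous functions on $[0,1]$. For $f\in\Gamma_Z$ and $g=I_F$, conditions (2) and (7) fail, and so does (6) unless $\bar x=\theta$.

**Corollary 12.** *Let $\bar x\in F\cap Z$, with contact set $E:=\{t\in[0,1]\mid\bar x(t)=0\}$. The following are equivalent:*

*(i) for every $f\in\Gamma_Z$, the point $\bar x$ solves $(P)$ if and only if, for each $\varepsilon>0$, there are $x^*\in\partial_\varepsilon f(\bar x)$ and $\lambda\in L^2(0,1)$ with*
$$\lambda\ge0,\qquad\lambda\bar x=0\ \text{ a.e.},\qquad\|x^*-\lambda\|_{L^2}\le\varepsilon;$$

*(ii) every open interval which meets $E$ meets it in a set of positive measure.*

**Proof.** We have $N_F(\bar x)=\{-\lambda\mid\lambda\ge0,\ \lambda\bar x=0\text{ a.e.}\}$. Weak and norm closures of convex subsets of $X$ coincide, and $\partial_\varepsilon f(\bar x)$ shrinks as $\varepsilon\downarrow0$. So the multiplier condition in (i) is equivalent to (25).

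The truncations $\max\{u,-n\bar x\}\in K_F$ show that
$$\overline{K_F}\cap Z=\{u\in Z\mid u\ge0\text{ a.e. on }E\}. \tag{26}$$
On the other hand, the closure of $K_F\cap Z$ in $Z$ is
$$\{u\in Z\mid u\ge0\text{ everywhere on }E\}, \tag{27}$$
a one-dimensional form of a formula of Mignot [8]. Indeed, the set (27) is closed in $Z$ and contains $K_F\cap Z$. If $u$ belongs to it and $\eta>0$, then $u+\eta$ is positive on an open neighborhood of $E$, outside which $\bar x$ is bounded away from zero. So $u+\eta\in K_F\cap Z$, and $u+\eta\to u$ in $Z$ as $\eta\downarrow0$.

By Theorem 11, statement (i) holds exactly when the sets (26) and (27) coincide. Under (ii) they do, because the elements of $Z$ are continuous. If (ii) fails, some open interval $J$ contains a point $t_0\in E$, while $J\cap E$ has measure zero. A smooth function supported in $J$ and negative at $t_0$ then belongs to (26) but not to (27). $\square$
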